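# When Is Peeling Optimal for Partial Extraction from Invertible Bloom Filters?

Claude

*Autonomous unpublished manuscript*

## Abstract

When an invertible Bloom filter (IBF) stores too many elements, the usual peeling procedure extracts only a part of them. We ask whether another procedure can extract more from the same filter. We consider $h\ge3$ fully random hash functions, $n\to\infty$ cells per hash function, a fixed load, and uniformly random elements from a domain of size much larger than $n^2$. The value and checksum of a cell occupy about $\ell\log_2 n$ bits, where $\ell$ is fixed. A procedure has unlimited computing power, but it may evaluate the hash functions on only an $n^{-\varepsilon}$ fraction of the domain.

Above the orientability threshold, no such procedure improves on the asymptotic extraction rate of peeling. Between the peeling and orientability thresholds there is a critical length $\tau$: peeling is optimal for $\ell<\tau$, and it is beaten by a computationally inefficient procedure for $\ell>\tau$. This dichotomy is proved for $h=3,4$, and for larger $h$ when $\ell\ge h-1$. In the same model, iterative set reconciliation with fixed-size IBFs needs a number of rounds exponential in the load, however the receiver decodes.

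## I. Introduction

### A. Background

In set reconciliation, two parties hold similar sets and wish to learn their union. A standard solution encodes the difference in an *invertible Bloom filter* [1], [2]. Every element is added to $h$ cells chosen by hash functions. The procedure $\mathsf{Extract}()$, also called peeling, repeatedly finds a cell with a single element and removes that element from the filter.

Kubjas and Skachek [3] studied filters that are too small for peeling to finish. Using the state matrices of [4], they bounded the probability of reaching a given *extraction rate*. They also proposed an iterative protocol, in which every round recovers a part of the difference.

When peeling stops, the remaining cells still hold sums of the missing elements. A decoder could combine cells, guess elements and test them against the checksums, or solve for the unknown hash positions. Does any of this raise the extraction rate?

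The analyses in [2]–[4] concern peeling itself. The recent lower bound of Klausen, Pagh and Walzer [5] allows other sketch designs, but only peeling-based ones. Wu et al. [6] use the counters of a failed filter to estimate the number of its elements. Decoding a failed filter is a sparse relative of the hidden subset sum problem [7], in which the decoder can also query the hash functions adaptively. We know of no earlier proof that peeling is optimal among general decoders.

In this work, we treat all procedures that stop short of searching the domain, in the random model of Section II.

- Theorem 2 shows that peeling has the optimal asymptotic extraction rate above the orientability threshold, which is about $0.918$ elements per cell for $h=3$. For short cells, it is optimal at every load above the peeling threshold.
- Theorem 3 shows that between the two thresholds peeling can be beaten when the cells are long. The two theorems meet at one critical length if $h\le4$ or $\ell\ge h-1$.
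- Theorem 4 shows that the number of rounds of the protocol in [3] is exponential in the load for every such decoder. For $\ell\le3$, it also gives the leading constant.

The impossibility results need no computational hardness assumption.

Several tools are adapted from elsewhere. Collision bounds for subset sums appear in [8], and their reduction to the rank of a pair of random matrices appears in [9]. Our rank estimate uses a variant of pinning [10]. The encoding argument is in the style of [11], and the contraction of rows of weight two follows [12]. The new procedure uses Littlestone's multiplicative updates [13], and it uses hash positions as a checksum, as in [14].

Section II defines the model. Section III contains the lemmas and the two theorems on partial extraction. Section IV treats iterative reconciliation, Section V gives numerical values, and Section VI concludes.

### B. Notations

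We write $[n]=\{1,\dots,n\}$. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. The letters $c,C$ denote positive constants, which may change between occurrences. A set of rows is identified with its indicator vector.

For a binary matrix $A$ and a set $W$ of rows, $\omega_A(W)$ is the number of ones in these rows, and $\nu_A(W)$ is the number of columns that meet them. The *incidence graph* of $A$ joins a row and a column when their entry is one. The *cycle rank* of a graph is its number of edges, minus its number of vertices, plus its number of components.

## II. Invertible Bloom Filters

Fix an integer $h\ge3$ and reals $\lambda>0$ and $\ell\ge2$. The filter has $N=hn$ cells, divided into $h$ blocks of size $n$. The domain $\mathcal X$ and the checksum range $\mathcal C$ are finite abelian groups, and $\mathcal C$ may be trivial. Put $G=\mathcal X\times\mathcal C$. We assume that
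$$q\triangleq|G|=n^{\ell+o(1)},\qquad |\mathcal X|/n^2\to\infty .$$

The hash functions assign to every $x\in\mathcal X$ one cell in each block and a checksum, all uniformly and independently. One *evaluation* at $x$ returns all these values.

The filter stores a uniformly random set of $f=\lfloor\lambda n\rfloor$ elements $x_1,\dots,x_f$. Its *state matrix* $F$ is the $N\times f$ binary matrix whose column $a_j$ marks the cells of $x_j$. Let $z_j\in G$ consist of $x_j$ and its checksum. The IBF consists of the integer counters $F\mathbf 1$ and the contents $F\mathbf z\in G^N$. The decoder is not given $F$.

Since $|\mathcal X|/n^2\to\infty$, independent samples from $\mathcal X$ are distinct w.h.p. We may therefore take the pairs $(a_j,z_j)$ to be independent and uniform, with independent hash values at all other points. We also call these pairs elements.

An *extraction procedure* is a randomized algorithm that receives the IBF, makes adaptive evaluations, and outputs at most $f$ elements. Its *extraction rate* is the fraction of the stored elements that it outputs. It is *sub-exhaustive* if it makes at most $|\mathcal X|n^{-\varepsilon}$ evaluations for some fixed $\varepsilon>0$. Its time and memory are unrestricted.

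**Remark:** Some limit on evaluations is needed. If $|\mathcal C|\ge|\mathcal X|$, a search of the whole domain identifies w.h.p. both elements of every cell with counter two. Indeed, the expected number of false pairs is at most $N|\mathcal X|/(n^2|\mathcal C|)=o(1)$.

## III. Partial Extraction

### A. Problem statement

A *stopping matrix* is a binary matrix with no row of weight one. Peeling leaves the largest set of columns of $F$ that forms a stopping matrix. We call this matrix the *core* and denote it by $K$. Sets of rows of a stopping matrix will always consist of nonzero rows.

Let $\lambda_h=\min_{u>0}u/(1-e^{-u})^{h-1}$. For $\lambda>\lambda_h$, let $\xi$ be the largest root of $\xi=\lambda(1-e^{-\xi})^{h-1}$, and put
$$\sigma=\xi(1-e^{-\xi}),\qquad \mu=h(1-e^{-\xi}-\xi e^{-\xi}).$$
The following facts are known.

**Theorem 1** ([15], [16], and [17, Corollary 4]). *If $\lambda<\lambda_h$, then $K$ is empty w.h.p. If $\lambda>\lambda_h$, then w.h.p. $K$ has $(\sigma+o(1))n$ columns and $(\mu+o(1))n$ nonzero rows, and a maximum matching in the incidence graph of $F$ misses $(\max\{\sigma-\mu,0\}+o(1))n$ columns.*

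For the rest of this section, $\lambda>\lambda_h$. The rate of $\mathsf{Extract}()$ then tends to
$$R_{\mathsf E}=1-\sigma/\lambda ,$$
and the problem is to decide whether a sub-exhaustive procedure can exceed it.

The ratio $\sigma/\mu$ increases with $\lambda$. The load at which it equals one is the *orientability threshold*. We also need
$$\rho_d=\frac{(h-1)\xi}{e^\xi-1}\sum_{i=0}^{d-2}\frac{\xi^i}{i!},\qquad D=\max\{2,\lceil\ell\rceil-1\}.$$
The function $u/(1-e^{-u})^{h-1}$ has positive derivative at $\xi$, which is the statement $\rho_2<1$. A row is *light* if its weight is between $2$ and $D$, and *heavy* if its weight exceeds $D$.

### B. Structure of the state matrix

We use three standard properties.

**(P1)** The incidence graph of $F$ has $O(1)$ cycles of each fixed length in expectation, and it converges locally to a branching process. A fixed number of parallel peeling rounds is a local operation. The limiting number of columns that it leaves, divided by $n$, tends to $\sigma$ as the number of rounds grows. By Theorem 1, $K$ therefore also converges locally in probability. In particular, each block of $K$ has $(e^{-\xi}\xi^d/d!+o(1))n$ rows of weight $d$, for every fixed $d\ge2$.

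**(P2)** Given the column indices and row weights of $K$, its blocks are independent and uniform. Indeed, replacing $K$ by another matrix with the same row weights does not affect peeling.

**(P3)** For every $\gamma>0$ there is $c>0$ such that, w.h.p., every subgraph of the incidence graph of $F$ with $1\le v\le cn$ vertices has fewer than $(1+\gamma)v$ edges. The union bound for a given $v$ is $(Cn/v)^v(Cv/n)^{(1+\gamma)v}$, and these terms sum to $o(1)$.

Define the *surplus* of a set $W$ of rows by
$$\Delta_A(W)=\ell|W|-\omega_A(W)-(\ell-1)\nu_A(W)=(\ell-1)\big(|W|-\nu_A(W)\big)-\big(\omega_A(W)-|W|\big).\tag{1}$$
In units of $\log n$, the cells of $W$ have length $\ell|W|$. The unordered set of their elements takes about $(\ell-1)\nu_A(W)$ units to describe, and the positions take $\omega_A(W)$. A positive surplus thus means that the cells are redundant.

**Lemma 1.** *For every $\ell>1$, the quantity $\max_W\Delta_K(W)/n$ converges in probability to a constant $\Psi(\ell)\ge0$, which is non-decreasing in $\ell$. Define the critical length*
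$$\tau=\tau(h,\lambda)=\sup\{\ell>1:\Psi(\ell)=0\}.$$
*Then $\tau\ge 2(h-1)/(h-2)$. If $\mu>\sigma$, then $\tau\le(h-1)\sigma/(\mu-\sigma)$.*

*Proof.* Let $\ell=u/v$ be rational. In the incidence graph of $K$, replace each row of weight $d\ge2$ by $\max\{u-vd,0\}$ copies and each column by $u-v$ copies. By the deficiency form of Hall's theorem, a maximum matching misses exactly $v\max_W\Delta_K(W)$ row copies.

The new graph converges locally by (P1). The normalized matching number converges along every locally convergent sequence of finite graphs [17, Theorem 1]. This gives the limit for rational $\ell$. It extends to real $\ell$ because $\max_W\Delta_K(W)/n$ is uniformly Lipschitz in $\ell$.

We have $\omega_K(W)\ge2|W|$. By (1), a set of positive surplus therefore has $|W|>\nu_K(W)$, and its surplus increases with $\ell$. This proves monotonicity. The inequality $\nu_K(W)\ge2|W|/h$ gives $\Delta_K(W)\le(\ell-2-2(\ell-1)/h)|W|$, and hence the lower bound on $\tau$. Taking all nonzero rows gives the upper bound. ∎

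Join two columns of $K$ if they share a row of weight at most $d$. The resulting components are the *$d$-clusters*. A cluster is *cyclic* if its columns and joining rows contain a cycle of the incidence graph.

**Lemma 2.** *Suppose that $\rho_d<1$. For every fixed integer $\kappa\ge1$, the sum of the $\kappa$-th powers of the $d$-cluster sizes, divided by $n$, is bounded in probability. W.h.p., only $o(n)$ columns lie in cyclic $d$-clusters.*

*Proof.* Condition on row weights satisfying (P1), and explore the cluster of a column using (P2). Every column after the first has at most $h-1$ unexplored ones. If the block has $m_i$ rows of weight $i$, such a one lies in a new row of that weight with probability at most $im_i/((\sigma-O(c))n)$ during the first $cn$ steps. It then adds at most $i-1$ columns.

For small $c$, the exploration is thus dominated by a branching process with bounded offspring and mean close to $\rho_d<1$. The cluster size has an exponential tail up to $cn$, and Markov's inequality gives the first claim. The second follows because large clusters contain few columns, while (P1) bounds the number of small cyclic clusters. ∎

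We next bound what a decoder gains from a few lucky guesses. A *deletion step* removes an arbitrary column from the current stopping matrix and then peels as far as possible.

**Lemma 3.** *For every $\zeta>0$ there is $\delta>0$ such that, for large $n$ and $k=\lceil\delta n\rceil$, the following holds with probability at least $1-\zeta$. Every sequence of $k'\le k$ deletion steps, starting from $K$, removes $t\le\zeta n$ columns and empties at most $t-k'+\zeta k$ rows.*

*Proof.* Clusters here are $2$-clusters. Put $\gamma=\min\{1/5,\zeta/6\}$, and choose $\kappa$ with $(1+\gamma)(1-1/\kappa)\ge1+\gamma/2$. By Lemma 2 and Hölder's inequality, with probability at least $1-\zeta/2$,
$$\text{any $u$ clusters contain at most } Cn(u/n)^{1-1/\kappa}\text{ columns.}\tag{2}$$

Condition on the row weights and on the rows of weight two, with (2) satisfied. In each block, at least $cn$ columns remain, and they are distributed uniformly among the rows of weight at least three. A *system* consists of some clusters and some rows of weight at least three, all of whose columns lie in these clusters. Its size $v$ is its number of clusters plus its number of rows. The expected number of systems of size $v\le cn$ and total row weight at least $(1+\gamma)v$ is at most
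$$(Cn/v)^v\big(C(v/n)^{1-1/\kappa}\big)^{(1+\gamma)v}\le\big(C(v/n)^{\gamma/2}\big)^v .$$
For small $\delta$, it follows that w.h.p. every nonempty system of size $v\le5k+2$ has weight less than $(1+\gamma)v$. Since $3(2k+1)>\frac65(5k+2)$, no system has $2k+1$ rows and at most $3k+1$ clusters.

A cluster loses its first column either by a deletion, or by peeling through a row of original weight at least three. In the second case this row becomes empty, so it lies within the clusters touched so far. Touching $3k+1$ clusters would produce the system just excluded. Hence at most $3k$ clusters are touched, and at most $2k$ rows of weight at least three are emptied. By (2), $t\le\zeta n$ for small $\delta$.

For every emptied row, join the last two columns removed from it. They are removed in the same step, because each step starts from a stopping matrix. Every peeled column is joined to an earlier column of its step. The resulting multigraph therefore has $t$ vertices and $k'$ components. So the number of emptied rows is $t-k'+\chi$, where $\chi$ is its cycle rank.

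This $\chi$ is at most the cycle rank of the incidence graph on the removed columns and the emptied rows. The removed columns form whole clusters. By Lemma 2, contracting these clusters reduces the cycle rank by $o(n)$. What remains is a system of size at most $5k$. Each of its components is a system, so a component of size $v$ has cycle rank at most $\gamma v+1$. By (P1), only $o(n)$ components contain a cycle. Thus $\chi\le5\gamma k+o(n)\le\zeta k$. ∎

### C. Counting argument

We now show that cells without surplus have nearly uniform contents. The proof uses a truncated surplus. Put $\varphi(0)=0$ and $\varphi(i)=\ell+\min\{\ell,i-1\}$ for $i\ge1$, and let
$$\Delta^*_A(W)=\ell|W|-\sum_{\text{columns }a\text{ of }A}\varphi(|a\cap W|).$$
The function $\varphi$ is non-decreasing and subadditive. If $\ell\ge h-1$, then $\Delta^*_A=\Delta_A$.

Fix a small $\theta>0$. Constants in $O(\theta n)$ depend only on $h,\lambda,\ell$. Factors $e^{O(n)}$ may depend on $\theta$, and for large $n$ they are absorbed by $n^{\theta n}$. Choose $L\ge2$ with $(1-\theta^{2h})^L\le1/2$.

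Let $p$ be a prime and $V$ a subspace of $\mathbb F_p^N$. Consider a set $R\in V$ with $2\le|R|\le h$. Call $R$ *popular in $V$* if there are a nonempty proper subset $R_0\subset R$ and $L$ pairwise disjoint nonempty sets $Z_i$, disjoint from $R_0$, such that $R_0\cup Z_i\in V$ and $|R_0\cup Z_i|\le h$. Otherwise, call $R$ *rare in $V$*.

The sunflower lemma [18] states that among more than $i!(L-1)^i$ sets of size $i$, some $L$ have the same pairwise intersections. Applied to the rare sets through a fixed row, it shows that
$$V\text{ has at most } h\cdot h!\,L^hN\text{ rare sets.}\tag{3}$$

A *piece* of a matrix is a subset of a column with at least two members. In a family of pieces, pieces of the same column must be disjoint. A matrix is *regular* if there is no prime $p\mid q$ and no family of pieces $\mathcal A\sqcup\mathcal B$ such that $|\mathcal B|\ge\theta n$ and every member of $\mathcal B$ is rare in the $\mathbb F_p$-span of $\mathcal A$. Submatrices of a regular matrix are regular.

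A random state matrix with at most $(\lambda+1)n$ columns is regular w.h.p. There are $e^{O(n)}$ ways to choose $p$ and to specify, by columns and blocks, which ones form the pieces of $\mathcal A$ and $\mathcal B$. Reveal the positions in $\mathcal A$. By (3), each piece of $\mathcal B$ is then rare with probability $O(1/n)$, independently of the others. The total probability is at most $e^{O(n)}n^{-\theta n}$.

Write $A_M$ for the restriction of $A$ to a set $M$ of rows. Call $A$ *$(M,\Delta)$-admissible* if $A_M$ is regular and $\Delta^*_A(W)\le\Delta$ for all $W\subseteq M$.

**Lemma 4.** *Let $(A,\mathbf z)$ and $(A',\mathbf z')$ be two independent collections of $s\le(\lambda+1)n$ independent uniform elements. Uniformly in $s$, $M\subseteq[N]$ and $\Delta$,*
$$\Pr\big(A,A'\text{ are }(M,\Delta)\text{-admissible and }A_M\mathbf z=A'_M\mathbf z'\big)\le q^{-|M|}n^{\Delta+O(\theta n)}.$$

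*Proof.* Let $\chi_p$ be the codimension of the column span of $[A_M\ A'_M]$ in $\mathbb F_p^M$. A square integer matrix that is invertible modulo $p$ acts invertibly on vectors over the Sylow $p$-subgroup of $G$. Given the two matrices, the collision probability is therefore at most $q^{-|M|}\max_{p\mid q}q^{\chi_p}$. There are $O(\log n)$ such primes. It suffices to fix $p$ and show that
$$\mathbb E\big[q^{\chi_p};\ A,A'\text{ admissible}\big]\le n^{\Delta+O(\theta n)}.\tag{4}$$

*Step 1: splitting the columns.* Fix an admissible pair. For $P\subseteq M$, let $V(P)$ be spanned by the $2s$ restricted columns and the unit vectors of $P$. Partition every restricted column into as many nonempty sets belonging to $V(P)$ as possible. Let $\Phi(P)\le2hs$ be the total number of parts. Choose $P$ to maximize $\Phi(P)-|P|/\theta$. Then $|P|\le2hs\theta$.

Let $W$ be the set of rows of $M$ whose unit vectors are not in $V(P)$. By maximality of the partitions, every part that meets $M\setminus W$ is a singleton. All other parts are subsets of $W$ of size at least two. We take these as the pieces, and let $V$ be their span. The space $V(P)$ is the direct sum of $V$ and the span of the unit vectors of $M\setminus W$. Hence
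$$\chi_p\le|W|-\dim V+O(\theta n).\tag{5}$$

At most $2\theta N$ pieces are popular in $V$. To see this, add every row of $M$ to $P$ independently with probability $\theta^2$. For a popular piece $R$, with probability at least $1/2$ some $Z_i$ is added entirely. Then $R_0$ and $R\setminus R_0$ both lie in the enlarged space, so $R$ can be split. The expected increase of $\Phi$ is thus at least half the number of popular pieces. By the choice of $P$, it is at most $\theta N$.

*Step 2: choosing a basis.* Let $\mathcal P$ and $\mathcal P'$ be the families of pieces of $A$ and $A'$. Choose a maximal independent subfamily $\mathcal A\subseteq\mathcal P$. Any other piece of $\mathcal P$ that is rare in $V$ is also rare in the span of $\mathcal A$. Regularity and Step 1 give $|\mathcal A|\ge|\mathcal P|-O(\theta n)$.

Extend $\mathcal A$ to a basis of $V$ by a subfamily $\mathcal A'\subseteq\mathcal P'$. Let $\mathcal B'$ consist of the remaining pieces of $\mathcal P'$ that are rare in $V$.

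The *pattern* of the pair records $W$, the columns and blocks of all the pieces, and the membership of each piece in $\mathcal A,\mathcal A',\mathcal B'$. It does not record the positions of the ones within their blocks. There are $e^{O(n)}$ patterns.

Fix a pattern and reveal the positions of the basis pieces. This determines $V$. The positions in $\mathcal B'$ are still independent and uniform. By (3), the pattern has probability at most $e^{O(n)}\prod_{R\in\mathcal B'}n^{1-|R|}$.

In (5), each piece of $\mathcal A\cup\mathcal A'$ saves a factor $q$. Each piece $R\in\mathcal B'$ saves a factor $n^{|R|-1}$ in the probability. Only $O(\theta n)$ pieces do neither. The contribution of the pattern to (4) is therefore at most $n^{E+O(\theta n)}$, where
$$E=\ell|W|-\ell|\mathcal P|-\sum_{R\in\mathcal P'}\min\{\ell,|R|-1\}.$$

*Step 3: symmetry.* Exchanging $A$ and $A'$ in Step 2 gives an exponent $E'$. By subadditivity of $\varphi$,
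$$E+E'=2\ell|W|-\sum_{R\in\mathcal P}\varphi(|R|)-\sum_{R\in\mathcal P'}\varphi(|R|)\le\Delta^*_A(W)+\Delta^*_{A'}(W)\le2\Delta .$$
Every admissible pair thus has, in one of the two orders, a pattern with exponent at most $\Delta$. Summing over these patterns proves (4). ∎

Heavy rows are easier to handle. Call a collection of at most $f$ values in $G$ *generic* if every $g\in G$ is the sum of at most $n^\theta f^{D+1}/q$ ordered $(D+1)$-tuples of them with distinct indices.

The stored values are generic w.h.p., and hence so are all their subcollections. Let $X_g$ count the tuples with sum $g$, and fix an integer $\kappa$. There are $O(f^{(D+1)i})$ sequences of $\kappa$ tuples in which exactly $i$ tuples contain a new index. All tuples of such a sequence have sum $g$ with probability at most $q^{-i}$. Since $D+1\ge\ell$, we get $\mathbb EX_g^\kappa\le(f^{D+1}/q)^\kappa n^{o(1)}$. For $\kappa>(\ell+1)/\theta$, Markov's inequality and a union bound over $g$ prove the claim.

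Call $(A,\mathbf z)$ *good* if $\mathbf z$ is generic, $A$ is a regular stopping matrix, and $\Delta^*_A(W)\le0$ for every set $W$ of light rows of $A$. For an IBF $\mathcal F$, let $m(\mathcal F)$ be its number of nonzero counters. Let $\pi_s(\mathcal F)$ be the probability that $s$ independent uniform elements are good and have the IBF $\mathcal F$.

**Lemma 5.** *W.h.p., the IBF $\mathcal F_J$ of every good subcollection $J$ of the stored elements satisfies*
$$\pi_{|J|}(\mathcal F_J)\le q^{-m(\mathcal F_J)}n^{O(\theta n)}.\tag{6}$$

*Proof.* Fix $s$ and a counter vector with $m$ nonzero entries, and let $M$ be its set of light rows. We bound the probability that two independent collections are good, have these counters, and have equal contents. Lemma 4, with $\Delta=0$, handles the rows in $M$.

Condition on $A,\mathbf z,A'_M$, a generic $\mathbf z'$, and the counters of $A'$. Suppose that a block has $b$ heavy rows, of total weight $u$. All $u!$ ways to fill these rows in order are equally likely. By genericity, a heavy row of weight $d$ has at most $n^\theta f^d/q$ ordered fillings with the required sum. The heavy rows of the block thus all have the required sums with probability at most
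$$\frac{f^u}{u!}\Big(\frac{n^\theta}{q}\Big)^b\le e^f\Big(\frac{n^\theta}q\Big)^b .$$
The collision probability is therefore at most $q^{-m}n^{O(\theta n)}$. Summing over the $e^{O(n)}$ counter vectors gives
$$\sum_{\mathcal F}\pi_s(\mathcal F)^2q^{m(\mathcal F)}\le n^{O(\theta n)}.$$
By Markov's inequality, with a larger constant in (6), a fixed index set $J$ is good and violates (6) with probability at most $n^{-\theta n}$. A union bound over the $2^f$ index sets completes the proof. ∎

### D. Upper bound on the extraction rate

**Theorem 2.** *In the model of Section II, let $\lambda>\lambda_h$, and assume at least one of the following:*

*(a) $\mu\le\sigma$;*

*(b) $\rho_D<1$, which always holds for $\ell\le3$;*

*(c) $\max\{\ell,h-1\}<\tau$.*

*Then every sub-exhaustive procedure has extraction rate at most $R_{\mathsf E}+o(1)$ w.h.p. This remains true if the procedure also receives $O(n)$ bits of arbitrary side information.*

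*Proof. Step 1: the core has negative surplus.* We show that for some $c>0$, w.h.p.,
$$\Delta^*_K(W)\le-c|W|+o(n)\quad\text{for all sets $W$ of light rows of }K.\tag{7}$$
Since $\varphi(i)\ge\ell+(i-1)/h$ for $1\le i\le h$, every stopping matrix $A$ under consideration satisfies
$$\Delta^*_A(W)\le(\ell-2/h)|W|-(\ell-1/h)\nu_A(W).\tag{8}$$
In cases (a) and (b), it therefore suffices to show that $\nu_K(W)\ge|W|-o(n)$.

Each peeling step lowers the matching number by exactly one. In case (a), Theorem 1 thus gives a matching of $K$ that covers all but $o(n)$ nonzero rows, and the inequality follows. In case (b), by Lemma 2, all but $o(n)$ light rows belong to acyclic $D$-clusters. In a forest, rows of degree at least two meet at least as many columns as there are rows.

In case (c), we may assume $\ell\ge h-1$, since we can lengthen the checksum and let the procedure ignore the added part. Choose $\ell'\in(\ell,\tau)$, and let $\Delta'$ be the surplus with parameter $\ell'$. By (1),
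$$\Delta^*_K(W)=\Delta_K(W)=\frac{\ell-1}{\ell'-1}\Delta'_K(W)-\frac{\ell'-\ell}{\ell'-1}\big(\omega_K(W)-|W|\big).$$
Now (7) follows from $\Psi(\ell')=0$ and $\omega_K(W)\ge2|W|$.

*Step 2: nearby stopping matrices are good.* Let $A$ be a stopping matrix obtained from $K$ by removing $t\le\zeta n$ columns. We claim that, for small $\zeta$, w.h.p. every such subcollection is good. Regularity and genericity are inherited from the whole collection.

Let $W$ be a set of light rows of $A$. By (P3), there is $c_1>0$ such that $|W|\le c_1n$ implies $\nu_A(W)\ge(1-\frac1{h\ell})|W|$. In this case (8) gives $\Delta^*_A(W)\le0$. Suppose now that $|W|>c_1n$. All but $ht$ rows of $W$ are light in $K$, so (7) gives $\Delta^*_A(W)\le-cc_1n+O(t)+o(n)$. This is negative for small $\zeta$.

*Step 3: encoding.* We may assume that the procedure evaluates the hash functions at every element it outputs, and makes at most $Q\le|\mathcal X|n^{-\varepsilon}$ evaluations in total. Take any $\zeta<\varepsilon/(2\ell+2)$ that is small enough for Step 2. Take $\delta$ and $k$ from Lemma 3.

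Alongside the procedure, maintain a stopping matrix, initially $K$. An evaluation is *lucky* if it is made at an element of the current matrix. After a lucky evaluation, perform the deletion step at that element, peeling in a fixed order. If there are fewer than $k$ lucky evaluations, then on the event of Lemma 3 the procedure outputs at most $\zeta n$ elements of the core.

It remains to bound the probability of $k$ lucky evaluations, on the events of Lemma 3, Lemma 5 and Step 2. We take a union bound over the index set $J_0$ of the core. For each $J_0$, fix the coins of the procedure, the hash values used at non-stored points, and the elements outside $J_0$. The elements indexed by $J_0$ are still independent and uniform.

Suppose that the core has $m_0$ nonzero rows and that the first $k$ deletion steps remove $t$ elements. The *transcript* consists of the following data.

| Data | Number of choices |
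|---|---|
| Side information, and the IBF of $J_0$ | $e^{O(n)}q^{m_0}$ |
| Times of the first $k$ lucky evaluations | $\binom Qk$ |
| Column and checksum of each lucky element | $(n^h\lvert\mathcal C\rvert)^k$ |
| The other $h-1$ cells of each peeled element | $n^{(h-1)(t-k)}$ |
| Indices of the removed elements, in order | at most $f^t$ |

The transcript allows us to simulate the run through the $k$-th deletion step. A lucky element is the point being evaluated. A peeled element and its checksum are read from its cell. Every other evaluation is made at a known element or at a non-stored point, so its answer is available.

The transcript therefore determines the $t$ removed pairs $(a_j,z_j)$ and the IBF $\mathcal F$ of the remaining elements. On our events, these remaining elements are good, $\mathcal F$ satisfies (6), and $m(\mathcal F)\ge m_0-t+k-\zeta k$. Each such transcript has probability at most
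$$(qn^h)^{-t}\,q^{-m_0+t-k+\zeta k}\,n^{O(\theta n)}.$$
Multiply by the number of transcripts, and sum over $J_0$, $m_0$ and $t$. The result is at most
$$\binom Qk\Big(\frac n{|\mathcal X|}\Big)^kq^{\zeta k}n^{O(\theta n)}\le n^{-\varepsilon k+(\ell+1)\zeta k+O(\theta n)} .$$
This tends to zero if $\theta$ is small enough compared with $\varepsilon\delta$.

Hence more than $\zeta n$ core elements are output with probability at most $\zeta+o(1)$. Since $\zeta$ can be arbitrarily small, the theorem follows. ∎

### E. Extraction from the core

The same counting lemma shows that a positive surplus can be exploited.

**Theorem 3.** *In the model of Section II, let $\lambda>\lambda_h$, $\ell\ge h-1$ and $\ell>\tau$. There is $c>0$ such that, for every fixed $\beta\in(0,1)$, some procedure with $O(n^{1+\beta})$ evaluations w.h.p. outputs only stored elements and has extraction rate at least $R_{\mathsf E}+c$.*

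*If $\mu>\sigma$, there is $\ell_0(h,\lambda)$ such that for $\ell\ge\ell_0$ some such procedure w.h.p. outputs exactly the stored set.*

These procedures are sub-exhaustive, because $|\mathcal X|/n^2\to\infty$.

*Proof.* Fix a small $\delta>0$. The procedure draws $\lceil\delta n\rceil$ independent uniform *dummy* pairs $(a,z)$, adds them to a copy of the IBF, and peels that copy. It uses its own record for the cells of the dummies. Let $f^+$ be the total number of elements and $K^+$ the new core.

For the analysis, let $M$ be the lexicographically first maximizer of $\Delta_{K^+}$. Let $J$ be the set of elements of $K^+$ that meet $M$. Each of them meets $M$ at least twice. Otherwise, deleting its only row from $M$ would increase the surplus by at least $-\ell+2+(\ell-1)>0$. We show how to find almost all stored elements of $J$.

*Step 1: there are few explanations.* A *type* is a triple $(M',s,\omega)$, where $M'$ is a set of rows that omits at least a fraction $e^{-\lambda-1}$ of each block, $s\le f^+$ and $\omega\le hs$. The set $M$ satisfies this condition w.h.p., because it omits the empty cells. Put $\Delta=\ell|M'|-\omega-(\ell-1)s$.

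An *explanation* of $\mathbf y\in G^{M'}$ of this type is a set of $s$ pairs $(R,z)$, with distinct values $z\in G$, such that:

- each $R$ consists of at least two rows of $M'$, from distinct blocks;
- the sets $R$ have total size $\omega$ and form an $(M',\Delta)$-admissible matrix;
- the sums of the values in the rows of $M'$ equal $\mathbf y$.

The restriction of $s$ uniform elements to $M'$ equals a given explanation with probability at least
$$s!\,q^{-s}n^{-\omega}e^{-O(n)}\ge q^{-|M'|}n^{\Delta-o(n)}.$$
Let $\pi(\mathbf y)$ be the probability that $s$ uniform elements are admissible and have sums $\mathbf y$. By Lemma 4, $\sum_{\mathbf y}\pi(\mathbf y)^2\le q^{-|M'|}n^{\Delta+O(\theta n)}$. For a suitable constant $C_1$, the vectors with more than $n^{C_1\theta n}$ explanations therefore have total $\pi$-mass at most $n^{-\theta n}$.

Take a union bound over all index sets and all types. Since $\Delta^*=\Delta$ and $M$ maximizes the surplus, the restriction of $J$ to $M$ is w.h.p. an explanation of the residual contents on $M$. We call it the *true* explanation. By the union bound, w.h.p. these contents have at most $n^{C_1\theta n}$ explanations of its type.

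The procedure enumerates the explanations of the residual contents for all types. It keeps those of the types with at most $n^{C_1\theta n}$ explanations. The resulting family has size $n^{O(\theta n)}$, and w.h.p. it contains the true explanation.

*Step 2: a short list.* An explanation *contains* the triple $(x,w,w')$ if it has a pair $(R,z)$ in which $x$ is the first coordinate of $z$ and $w,w'$ are distinct rows of $R$. Give every explanation weight one. A triple is *likely* if the explanations containing it carry at least a fraction $n^{-\beta}$ of the current total weight. There are always at most $h^2f^+n^\beta$ likely triples.

An element $x$ is *missed* if no triple formed by $x$ and two of its cells is likely. Process the dummies in order. Whenever a dummy is missed, multiply by $n^\beta$ the weight of every explanation that contains one of its triples.

Each update multiplies the total weight by at most $1+h^2$, so the total stays below $n^{O(\theta n)}$. Each missed dummy in $J$ multiplies the weight of the true explanation by $n^\beta$. Hence at most $O(\theta n)/\beta$ dummies in $J$ are missed when they are processed.

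The procedure stops just before the $i$-th dummy, where $i$ is uniformly random. Condition on the unordered collection of all $f^+$ elements, which determines $J$ and the family of explanations. Given also the first $i-1$ dummies, the $i$-th dummy is uniform among the other elements. Averaging over $i$, the expected number of stored elements of $J$ that are missed at the stopping time is at most
$$\frac{f^+}{\delta n}\cdot\frac{O(\theta n)}{\beta}.$$
Letting $\theta$ tend to zero slowly enough, this number is $o(n)$ w.h.p.

*Step 3: verification.* For each likely triple $(x,w,w')$, the procedure evaluates the hash functions at $x$. It accepts $x$ if both $w$ and $w'$ are cells of $x$. Every stored element that is not missed is accepted. The list does not depend on hash values at non-stored points, so the expected number of false acceptances is $O(n^{1+\beta}n^{-2})=o(1)$. Finally, the procedure removes the accepted elements from the original IBF, peels it, and outputs all the elements found.

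*Step 4: the gain.* By Theorem 1 and the continuity of $\sigma$, the matrix $K^+$ exceeds $K$ by at most $\eta n$ columns w.h.p., where $\eta\to0$ as $\delta\to0$. Since $\Psi(\ell)>0$, for small $\delta$ we have $\Delta_{K^+}(M)\ge\Psi(\ell)n/2$. Hence $|J|\ge|M|/h\ge\Psi(\ell)n/(2h\ell)$. All but $\eta n$ elements of $J$ lie in $K$. This proves the first statement.

*Step 5: long cells.* Now choose $\delta$ so that $\mu>\sigma$ still holds at load $\lambda+2\delta$. Let $K^+$ have $s^+$ columns and $m^+$ nonzero rows, and let $J'$ be its set of columns outside $J$. Comparing $M$ with the set of all nonzero rows in (1) gives
$$(\ell-1)(|M|-|J|)\ge\Delta_{K^+}(M)\ge(\ell-1)(m^+-s^+)-hf^+ .$$
So $J'$ meets at most $m^+-|M|\le|J'|+hf^+/(\ell-1)$ rows.

A stopping matrix with $u$ columns has $hu$ ones in at most $hu/2$ rows. By (P3), there is thus $c_0>0$ such that w.h.p. every set of at most $2c_0n$ columns of $F$ peels completely.

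Suppose that $|J'|\ge c_0n$. The squared row weights sum to $O(n)$ w.h.p. By the Cauchy–Schwarz inequality, $J'$ then meets at least $c_2n$ rows in every block, where $c_2>0$ does not depend on $\ell$. Add $\lfloor\delta n\rfloor$ further random columns. W.h.p., at least $\delta c_2^hn/2$ of them lie within these rows. For large $\ell$, we obtain a set of columns that exceeds its number of rows by $\Omega(n)$. By the matching statement of Theorem 1 at load $\lambda+2\delta$, this has probability $o(1)$.

Hence $|J'|<c_0n$ w.h.p. At most $c_0n+o(n)$ core elements are not accepted, and the final peeling extracts them. ∎

## IV. Iterative Set Reconciliation

In each round of the protocol of [3], party $A$ draws $h$ fresh hash functions and sends an IBF with $hn$ cells. Party $B$ adds the extracted elements to its set. A short hash of the set of $A$ is used to detect termination.

Let $B$ start with the empty set, and let $A$ hold $\lfloor\lambda n\rfloor$ random elements, as in Section II. We allow $B$ to keep all the filters and to process them jointly by any sub-exhaustive procedure. After $r$ rounds, $B$ holds a single IBF with $rh$ blocks. The set hash, assumed to have $O(n)$ bits, is side information as in Theorem 2.

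**Theorem 4.** *Fix $h\ge3$, $\lambda$, $\ell$ and the number of rounds $r$, and let $n\to\infty$.*

*(a) If $\lambda<\lambda_{rh}$, joint peeling reconciles the sets w.h.p. If $\lambda>\lambda_{rh}$ and $\ell\le3$, every sub-exhaustive receiver fails w.h.p. As $\lambda\to\infty$, the boundary between the two cases is*
$$r=(1+o(1))\frac{e^{\lambda-1}}{h\lambda}.$$

*(b) For any fixed $\ell$, suppose that $\lambda\ge2$ and $r\le e^\lambda/(12h\lambda^{D-1})$. Then every sub-exhaustive receiver w.h.p. recovers less than a fraction $1/(4\lambda)$ of the elements.*

*Proof.* Put $H=rh$. The first two claims of (a) are Theorem 1 and Theorem 2(b), with $H$ in place of $h$. The inequality $\lambda>\lambda_H$ is equivalent to
$$H-1<\sup_{0<u<\lambda}\frac{\ln(\lambda/u)}{-\ln(1-e^{-u})}.$$
For $u\le1$, the ratio is $O(\ln\lambda)$. For $u=\lambda-v\ge1$, it is at most $ve^{\lambda-v}/(\lambda-v)$, and this bound is asymptotically exact at $v=1$. The supremum is therefore $(1+o(1))e^{\lambda-1}/\lambda$.

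For (b), we have
$$\lambda(1-e^{1-\lambda})^{H-1}\ge\lambda-\lambda He^{1-\lambda}>\lambda-1 .$$
Hence $\lambda>\lambda_H$ and $\lambda-1<\xi<\lambda$. It follows that
$$\rho_D\le\frac{eH\lambda^{D-1}}{e^{\lambda-1}-1}\le\frac{e^2}{12(1-e^{-1})}<1 .$$
Theorem 2(b) applies. The limiting rate is at most $1-(1-e^{-\xi})^H\le He^{1-\lambda}<1/(4\lambda)$. ∎

Thus, for every fixed $\ell$, the best sub-exhaustive receiver needs $e^{\lambda-O(\log\lambda)}$ rounds.

**Remark:** The receiver in [3] discards each filter after peeling it. For large $\lambda$, one round reduces the load by $(1+o(1))h\lambda e^{-\lambda}$, so this receiver needs $(1+o(1))e^\lambda/(h\lambda)$ rounds. Keeping the filters saves a factor $e$. For $\ell\le3$, no sub-exhaustive receiver saves more.

## V. Numerical Results

For $h=3,4,5$, the peeling thresholds are $f/N\approx0.818,\ 0.772,\ 0.702$. The orientability thresholds are $f/N\approx0.918,\ 0.977,\ 0.992$. Table I evaluates Lemma 1 and Theorems 2 and 3 at several loads, including the loads $5/6$ and $1$ simulated in [3]. The entries are limits as $n\to\infty$, not finite-length bounds.

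**Table I.** Extraction rate of peeling, and explicit ranges of the cell length.

| $h$ | $f/N$ | $R_{\mathsf E}$ | Peeling is optimal for | Peeling is not optimal for |
|---|---|---|---|---|
| 3 | 5/6 | 0.51 | $\ell<4$ | $\ell\ge16$ |
| 3 | 0.9 | 0.34 | $\ell<4$ | $\ell\ge99$ |
| 3 | 1 | 0.22 | every $\ell$ | none |
| 4 | 5/6 | 0.24 | $\ell\le3$ | $\ell\ge16$ |
| 4 | 1 | 0.09 | every $\ell$ | none |
| 5 | 5/6 | 0.11 | $\ell\le3$ | $\ell\ge21$ |
| 5 | 1 | 0.04 | every $\ell$ | none |

For $h=3,4$, the gap between the last two columns comes only from our explicit estimates of $\tau$. The transition itself takes place at the single value $\tau$.

## VI. Conclusions

We compared peeling with all sub-exhaustive extraction procedures, for random elements, ideal hash functions and cells of logarithmic length. Above the orientability threshold, peeling has the optimal asymptotic extraction rate. Between the peeling and orientability thresholds, it is optimal below a critical cell length and not optimal above it, provided that $h\le4$ or $\ell\ge h-1$. In this model, the exponential number of rounds of the iterative protocol cannot be avoided by changing the decoder alone.

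Several questions remain open. We have no closed form for $\tau$, and we do not settle the point $\ell=\tau$ in general. For $h\ge5$ and $3<\ell<h-1$, only the sufficient conditions of Theorem 2 are proved. We do not know whether full extraction is possible for every $\ell>\tau$. Finally, the procedure of Theorem 3 enumerates explanations by brute force, and we do not know whether peeling can be beaten with as few evaluations in time polynomial in $n$.
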